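# Single-exponential algorithms for parallel identical machine scheduling with preemption, release dates and classical criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the preemptive scheduling of $n$ independent jobs on any number of identical machines. For total weighted completion time and total weighted tardiness, an optimal schedule can be found by solving linear programs for all orders of the completion times. We show that this factorial enumeration can be avoided. We first prove that, in some optimal schedule, the jobs pass machines to one another along a forest, apart from exchanges at release dates and due dates. We then assemble this forest by dynamic programming. Up to factors polynomial in the input size, we solve $P|pmtn,r_j|\sum w_jC_j$ and $P|pmtn|\sum w_jT_j$ in time $9^n$, and $P|pmtn,r_j|\sum w_jT_j$ in time $27^n$. These problems become polynomial when the jobs, listed one by one, belong to a fixed number of types. On two machines without release dates, we obtain time $3^n$ for all non-decreasing, left-continuous, piecewise linear costs.

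## 1. Introduction

### 1.1. Definition of the problem

A set $J=\{1,\dots,n\}$ of independent jobs has to be processed on $m$ identical machines. Job $j$ has a processing time $p_j>0$ and a release date $r_j\ge 0$. It may be interrupted and continued on any machine, but it never uses two machines at once. We minimize $\sum f_j(C_j)$, where $C_j$ is the completion time of $j$. In the notation of Graham et al. (1979), this is $P|pmtn,r_j|\sum f_j$.

Throughout the paper, each $f_j:\mathbb R\to\mathbb R$ is non-decreasing, left-continuous and piecewise linear, with its pieces given explicitly. All data are rational, $m$ is part of the input, and the jobs are listed one by one.

A *due date* of job $j$ is a time $d>r_j+p_j$ at which $f_j$ jumps or its slope increases. We denote by $D_j$ the set of these times, and put $k_j=|D_j|$. Thus $k_j=0$ for the cost $w_jC_j$, and $k_j\le1$ for the weighted tardiness $w_jT_j$ and the weighted unit penalty $w_jU_j$. Let $\mathcal D$ be the set of all release dates and due dates, and let $K=|\mathcal D|$.

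Two jobs have the same *type* if they have the same $r_j$, $p_j$ and $f_j$. We write $p(A)=\sum_{j\in A}p_j$. The notation $O^*$ hides factors polynomial in the binary size of the input.

### 1.2. Related works

The problem $P|pmtn,r_j|\sum C_j$ is NP-hard on two machines (Du et al., 1990) and strongly NP-hard in general (Bellenguez-Morineau et al., 2015). Total tardiness is NP-hard on one machine without release dates (Du and Leung, 1990).

Linear programming applies once the order of the completion times is known. Baptiste et al. (2007) use it for total completion time with equal processing times. Prot et al. (2013) extend their approach through *permutation flow shop-like* (PFS-like) schedules, in which all machines process the jobs in one common order. These schedules are dominant when there are no release dates, and the authors observe that this leaves at most $n!$ orders to examine, for any $m$. With arbitrary release dates, one can also enumerate the positions of the completion times among the release dates. For convex costs, this gives $2^{O(n\log n)}$ linear programs.

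Much better bounds are known without preemption; see the survey of T'kindt et al. (2022). Lenté et al. (2014) solve $P||\sum w_jT_j$ in time $O^*(3^n)$. Dhar et al. (2026) solve $P||\sum w_jC_j$ in time $O^*(2.755^n)$ and $P||\sum w_jU_j$ in time $O^*(2^n)$. These algorithms partition the jobs among the machines, which is not possible when jobs migrate.

Two preemptive cases follow from classical results. Preemption is useless for $P|pmtn|\sum w_jC_j$ (McNaughton, 1959), and $P|pmtn,r_j|\sum w_jU_j$ reduces to $2^n$ feasibility tests (Horn, 1974). To our knowledge, no bound $O^*(c^n)$ with $c$ constant was known for $P|pmtn,r_j|\sum C_j$ or $P|pmtn|\sum T_j$.

We use two ideas from network flows. The first is to shift a solution along cycles until none remains. In preemptive scheduling, acyclic structures are studied by Shchepin and Vakhania (2008), and the related integrality properties by Baptiste et al. (2007, 2012). The second is to build an optimal tree by dynamic programming over subsets (Dreyfus and Wagner, 1971). Our closest model is the send-and-split method of Erickson et al. (1987), where a set of demands determines the flow entering a subtree.

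### 1.3. Contribution of the paper

The observation of Prot et al. (2013) leads to our question: *is a factorial search necessary for the classical criteria?* The usual dynamic program over prefixes of the order does not settle it, because a prefix of a PFS-like schedule leaves $m$ machine loads, which its set of jobs does not determine.

We answer the question negatively by decomposing schedules in another way. In Section 2, we show that *forest-like* schedules are dominant, with no assumption on the release dates. In Section 3, we compute an optimal schedule in time
$$O^*\Big(9^n\prod_{j}(1+2k_j)\Big),\qquad\text{and also in time}\qquad O^*(48^n9^K).$$
The running time is therefore single-exponential if each job has a bounded number of due dates, or if there are $O(n)$ distinct dates in total. Section 4 removes these conditions for two machines without release dates. Section 5 gives the consequences for classical criteria, including new polynomial cases, and Section 6 concludes.

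## 2. A dominant structure

We describe a schedule without naming the machines. Job $j$ is processed on a finite union of half-open intervals contained in $[r_j,\infty)$, of total length $p_j$. Let $x_j$ be the indicator function of this set. The schedule is feasible if its *load* $\sum_jx_j$ never exceeds $m$; machines can then be assigned greedily from left to right.

A *piece* of $j$ is a maximal interval on which $j$ is processed. The endpoints of the pieces are the *events* of $j$. Each event $e$ belongs to one job and has a time $t(e)$. It is either a *start*, with sign $s(e)=+1$, or a *stop*, with sign $s(e)=-1$. Denoting by $\theta_t$ the indicator function of $[t,\infty)$, and summing over the events of $j$, we have
$$x_j=\sum_e s(e)\,\theta_{t(e)},\qquad p_j=-\sum_e s(e)\,t(e).\tag{1}$$

**Remark 1.** An optimal schedule exists. By the flow model of Horn (1974) and the max-flow min-cut theorem, deadlines $C_j\ge r_j$ can be met if and only if
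$$p(A)\le\int\min\big(m,\ |\{j\in A:\ r_j\le t<C_j\}|\big)\,dt\qquad\text{for all }A\subseteq J.\tag{2}$$
These conditions define a closed set. We may assume $C_j\le H=\max_i r_i+p(J)$, by deleting the periods after the last release date during which all machines are idle. The cost is lower semicontinuous, so it attains its minimum on the resulting compact set.

The first start of job $j$ is *pinned* if it occurs at $r_j$. Its last stop is *pinned* if it occurs at a time of $D_j$. No other event is pinned.

A *handover* consists of a stop and a start occurring at the same time. A *pairing* is a set of disjoint handovers. Given a pairing, an event is *loose* if it is unpaired, and *open* if it is loose and not pinned. The two events of a handover cancel in (1), so
$$\sum_jx_j=\sum_{e\text{ loose}}s(e)\,\theta_{t(e)}.\tag{3}$$

The *graph* of the pairing has the jobs as vertices. It has one edge for each handover of the pairing that contains no pinned event, joining the two jobs concerned. Two parallel edges count as a cycle.

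**Definition 1.** A schedule is *forest-like* if it has a pairing such that

1. the graph of the pairing is a forest,
2. the jobs of each tree have exactly one open event in total.

For example, take two machines and three jobs released at $0$, with $p=(2,4,3)$ and a single due date, $D_3=\{4\}$. Process job 1 on $[0,2)$, job 2 on $[0,1)\cup[2,5)$, and job 3 on $[1,4)$. The handovers at times 1 and 2 form a path, whose only open event is the last stop of job 2. Its time is $p_1+p_2+p_3-4=5$, an expression that does not involve the shape of the tree. Section 3 relies on this property.

**Theorem 1.** *Every instance of $P|pmtn,r_j|\sum f_j$ has an optimal forest-like schedule.*

**Proof.** Choose an optimal schedule and a pairing with as few events as possible. Subject to this, maximize the number of pinned events plus the number of handovers in the pairing. Then no loose start coincides with a loose stop, since they could be paired.

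Suppose that the graph contains a cycle, or that some component has two open events. In the second case, take a path, possibly a single vertex, between the jobs of these events. In both cases we obtain distinct jobs $j_1,\dots,j_\ell$, and two distinct unpinned events $a_i,b_i$ of each $j_i$, such that:

- $b_i$ is paired with $a_{i+1}$ for $i<\ell$;
- $b_\ell$ and $a_1$ are either paired together or both loose.

For a real $\varepsilon$, move each $a_i$ by $s(a_i)\varepsilon$ and each $b_i$ by $-s(b_i)\varepsilon$. By (1), the processing times are unchanged. Paired events have opposite signs, so they move together. No pinned event moves.

Let $I$ be the largest open interval containing $0$ on which the following conditions hold:

(a) the events of each job remain in strictly increasing order;

(b) no moved first start reaches the release date of its job, and no moved last stop reaches a due date of its job;

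(c) no loose start meets a loose stop.

For $\varepsilon\in I$, the release dates are respected by (a) and (b). By (c), the signs of the loose events, read in time order, always form the same sequence. By (3), the maximum load is the largest prefix sum of this sequence. Hence the schedule is feasible for every $\varepsilon\in I$.

Each completion time $C_j$ is affine in $\varepsilon$. If it is not constant, it ranges over an open subinterval of $(r_j+p_j,\infty)$ containing no point of $D_j$, and $f_j$ is concave there. So the cost is concave on $I$. It is minimal at the interior point $0$, and is therefore constant.

The interval $I$ has a finite endpoint, because $a_1$ moves and cannot precede the release date of its job. Let $\varepsilon$ tend to this endpoint, delete the empty pieces, and merge the adjacent pieces of each job. The limit schedule is feasible. It is also optimal, since the costs are lower semicontinuous and deleting a piece cannot delay a job.

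One of the three conditions fails at the endpoint. If (a) fails, the new schedule has fewer events. Otherwise it keeps all its events, pinned events and handovers. It then gains a pinned event if (b) fails, and a handover can be added if (c) fails. Each case contradicts our choice. Thus the graph is a forest, and each tree has at most one open event.

It remains to treat a tree with no open event. If it has an edge, remove the corresponding handover from the pairing. This produces two trees with one open event each.

If it has no edge, it consists of a single job $j$. This job has an unpinned event, for otherwise its only piece would be $[r_j,d)$ with $d>r_j+p_j$. That event is not open and belongs to no edge, so it is paired with a pinned event. Removing this handover gives $j$ one open event and creates no other. ∎

## 3. Assembling the trees

A *profile* is a function $z=\sum_{d\in\mathcal D}z_d\theta_d$ with integer coefficients; we put $\|z\|=\sum_d|z_d|$. A *label* is a pair $X=(A,z)$, where $A\subseteq J$ and $z$ is a profile. Its *sign* is $s(X)=-\sum_dz_d$. When $s(X)=\pm1$, its *time* is
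$$t(X)=-s(X)\Big(p(A)+\sum_d z_d\,d\Big).\tag{4}$$

A *partial schedule* of $A$ processes each job of $A$ completely, respecting its release date, with no bound on the load.

**Definition 2.** A partial schedule of $A$ *realizes* the label $X=(A,z)$ if its load is $z+s\theta_t$ for some $s\in\{-1,+1\}$ and some time $t$.

**Remark 2.** In this definition, necessarily $s=s(X)$ and $t=t(X)$. Indeed, the load vanishes at large times, which gives $s$. Its integral is $p(A)=-\sum_dz_dd-st$, which gives $t$. So all realizations of a label have the same load, and only the cheapest one matters.

We write $\mathbf 0=(\emptyset,0)$ and $[j]=(\{j\},0)$. A *token* is a label $(\emptyset,\pm\theta_d)$ with $d\in\mathcal D$. It has sign $\mp1$ and time $d$, and the empty schedule realizes it.

A *split* is an ordered pair $(Y,Z)$ of labels with disjoint job sets. Its sum $Y+Z$ is obtained by uniting the job sets and adding the profiles. Fix a finite set $\mathcal S$ of splits, and let $\mathcal S(X)$ consist of those with sum $X$.

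The algorithm has four tables. The entry $F(X)$ is the cost found for realizing $X$. A realization consists of a root job $j$, all of whose events but one are cancelled by smaller realizations. The table $L^i_j$ handles the first $i$ events of $j$, and $R^i_j$ handles its last $i$ events and its cost. Finally, $G^i$ combines $i$ realizations while checking the load.

The initial values are
$$L^0_j(\mathbf 0,y)=0\ \text{ for }y\ge r_j,\qquad R^0_j(\mathbf 0,y)=f_j(y),\qquad G^0(\mathbf 0,y)=0,$$
and $F(X)=0$ for every token $X$. All other entries with superscript $0$, and all other entries of $F$ with no job, are $+\infty$. For $1\le i\le3n$, we set
$$L^i_j(X,y)=\min\big\{F(Y)+L^{i-1}_j(Z,t(Y)):\ s(Y)=(-1)^i,\ t(Y)\le y\big\},\tag{5}$$
$$R^i_j(X,y)=\min\big\{F(Y)+R^{i-1}_j(Z,t(Y)):\ s(Y)=(-1)^{i-1},\ t(Y)\ge y\big\},\tag{6}$$
$$G^i(X,y)=\min\big\{F(Y)+G^{i-1}(Z,t(Y)):\ s(Y)=\pm1,\ t(Y)\le y,\ s(X)\le m\big\}.\tag{7}$$
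These minima are taken over $(Y,Z)\in\mathcal S(X)$, and an empty minimum is $+\infty$.

For $X=(A,z)$ with $A\ne\emptyset$ and $s(X)=\pm1$, we set
$$F(X)=\min\big\{L^i_j(Y,t(X))+R^h_j(Z,t(X))\big\}.\tag{8}$$
This minimum is taken over $j\in A$, over $(Y,Z)\in\mathcal S((A\setminus\{j\},z))$, and over $0\le i,h\le3n$ such that $(-1)^i=s(X)$ and $i+h$ is odd. The algorithm returns
$$\Phi=\min_{i\le 3n}G^i\big((J,0),+\infty\big).$$

We use two sets of splits. The set $\mathcal S_1$ consists of all splits $((A,z),(A',z'))$ with $\|z\|+\|z'\|\le4n$. The set $\mathcal S_2$ is obtained by filling three boxes as follows:

(i) Put each job in one box.

(ii) For each job $j$, optionally put $\theta_{r_j}$ in the box of $j$ and $-\theta_{r_j}$ in another box.

(iii) For each job $j$, optionally choose one $d\in D_j$, and put $-\theta_d$ in the box of $j$ and $\theta_d$ in another box.

(iv) Put at most two further functions $\pm\theta_d$, with $d\in\mathcal D$, in the first two boxes.

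The sums of the contents of the first two boxes form a split, and $\mathcal S_2$ consists of all splits obtained in this way.

**Theorem 2.** *Let $\mathcal S$ be a given set of splits, with coefficients of absolute value $O(n)$, that contains $\mathcal S_1$ or $\mathcal S_2$. Then $\Phi$ is the optimal cost, and an optimal schedule can be computed in time $O^*(|\mathcal S|)$.*

**Proof.** We prove the two inequalities between $\Phi$ and the optimal cost, and then bound the running time.

**From the tables to a schedule.** We first show that, if $F(X)$ is finite, then $X=(A,z)$ has a realization of cost at most $F(X)$. We use induction on $|A|$. If $A=\emptyset$, then $X$ is a token and the claim holds.

Otherwise, take $j,i,h$ attaining (8), and write $2q=i+h+1$. Unfolding (5) gives labels $Y_1,\dots,Y_i$, and unfolding (6) gives labels $Y_{i+2},\dots,Y_{2q}$. Put $t_g=t(Y_g)$ for $g\ne i+1$, and $t_{i+1}=t(X)$. The recurrences ensure that
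$$r_j\le t_1\le\dots\le t_{2q},\qquad s(Y_g)=(-1)^g,\qquad \sum_{g\ne i+1}Y_g=(A\setminus\{j\},z),$$
and that $F(X)=f_j(t_{2q})+\sum_{g\ne i+1}F(Y_g)$.

Realize each $Y_g$ by induction, and process $j$ on $[t_1,t_2)\cup\dots\cup[t_{2q-1},t_{2q})$. Then $x_j=\sum_g(-1)^{g-1}\theta_{t_g}$. Each term with $g\ne i+1$ cancels against the term $s(Y_g)\theta_{t_g}$ in the realization of $Y_g$. The total load is therefore $z+s(X)\theta_{t(X)}$.

By (4), the integral of this load is $p(A)$. The other jobs receive $p(A)-p_j$ units, so $j$ receives exactly $p_j$ units. It completes no later than $t_{2q}$, which proves the claim.

Now suppose that $\Phi$ is finite. Unfolding (7) gives labels $Y_1,\dots,Y_i$ with non-decreasing times and with sum $(J,0)$. Their realizations form a schedule of all jobs, of cost at most $\Phi$, whose load is $\sum_gs(Y_g)\theta_{t(Y_g)}$. Every value of this function is the sign of a partial sum $Y_1+\dots+Y_g$, possibly empty. By (7), it is at most $m$. Hence the schedule is feasible.

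**From a forest-like schedule to the tables.** Take an optimal schedule and a pairing given by Theorem 1. Call an event *anchored* if it is pinned or paired with a pinned event.

Give each anchored event $e$ the token $\tau(e)=(\emptyset,s(e)\theta_{t(e)})$, which has sign $-s(e)$ and time $t(e)$. For each loose pinned event $e$, create also an *extra* token $(\emptyset,-s(e)\theta_{t(e)})$, which has sign $s(e)$ and time $t(e)$.

The tokens form couples with zero sum: either the two tokens of a handover, or the token of a loose pinned event and its extra token. Every couple contains the token of a pinned event. Choose one such token and call it the *leader* of the couple. Job $j$ has at most two leaders, with profiles $\theta_{r_j}$ and $-\theta_d$ for some $d\in D_j$. In particular, there are at most $4n$ tokens.

Root each tree at the job having the open event. If $j$ is a root, let $e_j$ be this event. Otherwise, let $e_j$ be the event of $j$ in the edge to its parent. Let $X_j$ be the sum of the labels $[a]$, over the jobs $a$ of the subtree rooted at $j$, and of the tokens $\tau(e)$ of their anchored events.

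In the load of this subtree, the events of the internal edges cancel. Only the anchored events and $e_j$ remain. So the subtree realizes $X_j$, and Remark 2 gives
$$s(X_j)=s(e_j),\qquad t(X_j)=t(e_j).$$

We show, from the leaves upwards, that $F(X_j)$ is at most the cost of the subtree. We assume for the moment that all the splits we use belong to $\mathcal S$.

Job $j$ has at most $3n$ events: at most two are pinned, at most $2(n-1)$ are paired with pinned events, at most $n-1$ belong to edges, and at most one is open. Number them $1,\dots,2q$ in time order, and let $e_j$ have number $i+1$. For $g\ne i+1$, let $Y_g$ be the token of event $g$ if this event is anchored. Otherwise the event is paired with $e_a$ for a child $a$ of $j$, and we put $Y_g=X_a$.

In both cases, $Y_g$ has sign $(-1)^g$ and the time of event $g$. Moreover, $X_j=[j]+\sum_{g\ne i+1}Y_g$. Apply (5) to $Y_1,\dots,Y_i$, apply (6) to $Y_{2q},\dots,Y_{i+2}$, and join the two sums by (8). We obtain
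$$F(X_j)\le f_j(C_j)+\sum_{a\text{ child of }j}F(X_a),$$
as required.

Next, list the loose events in time order, with stops before starts in case of ties. By (3), every prefix sum of their signs is at most $m$. Represent an open event $e_j$ by $X_j$, and a loose pinned event by its extra token. These labels have the same signs and times as the events. There are at most $3n$ of them, and their sum is $(J,0)$ because all couples cancel. Applying (7) to this list shows that $\Phi$ is at most the optimal cost.

We now check that the splits used belong to both $\mathcal S_1$ and $\mathcal S_2$. Each of them is given by two disjoint collections of jobs and tokens. Since there are at most $4n$ tokens, it belongs to $\mathcal S_1$.

Put the two collections in the first two boxes, and everything else in the third. In a split used for (7), every leader is in the box of its job. In a split used to bound $F(X_j)$, the same holds except possibly for the leaders of $j$, and $j$ itself is in the third box. Move these leaders to the third box, and discard every couple contained in a single box. The result is described by (i)–(iii), and step (iv) restores the moved leaders. So the split belongs to $\mathcal S_2$.

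**Running time.** Group the splits by their sum. For fixed $X,i,j$, each of (5)–(7) is a prefix or suffix minimum over a sublist of $\mathcal S(X)$ sorted by $t(Y)$. We store these minima, and answer a query for any $y$ by binary search. The lists have total length $O(n^2|\mathcal S|)$.

The value $F(X)$ is needed only when $X$ is the first label of a split. In (8), a given split is examined for at most $n$ labels $X$, and for $O(n^2)$ pairs $(i,h)$.

We treat the labels by increasing number of jobs. For each number, we compute $F$ first, and then $L$, $R$ and $G$ by increasing superscript. Every entry is then available when it is needed. All numbers have polynomial binary length, so the total time is $O^*(|\mathcal S|)$. A schedule is recovered by storing the minimizing choices. ∎

It remains to count the splits.

**Theorem 3.** *The problem $P|pmtn,r_j|\sum f_j$ can be solved within each of the following time bounds:*

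1. *$O^*\big(9^n\prod_j(1+2k_j)\big)$;*
2. *$O^*\big(3^n\prod_j(1+2k_j)\big)$, if all release dates are zero;*
3. *$O^*(48^n9^K)$, and $O^*\big(3^n(8n+1)^{2K}\big)$;*
4. *$O^*\big((n+1)^{2\kappa}(8n+1)^{2K}\big)$, if there are $\kappa$ job types.*

**Proof.** 1. For job $j$, steps (i), (ii) and (iii) offer $3$, $3$ and $1+2k_j$ choices respectively. Step (iv) offers at most $(4K+1)^2$ choices. We enumerate $\mathcal S_2$ and apply Theorem 2.

2. Step (ii) now changes only the coefficients of $\theta_0$ in the two profiles, each by an integer between $-n$ and $n$. Enumerating these two integers in place of step (ii) gives a superset of $\mathcal S_2$ of the required size.

3. A split of $\mathcal S_1$ is given by one of $3^n$ pairs of disjoint job sets, and by a vector $v\in\mathbb Z^{2K}$ with $\|v\|_1\le4n$. The number of these vectors is at most $(8n+1)^{2K}$. It is also at most
$$\sum_{v\in\mathbb Z^{2K}}2^{4n-\|v\|_1}=16^n\,3^{2K}.$$
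They can be enumerated coordinate by coordinate, in polynomial time per vector.

4. The recurrences use a job only through its type. We may therefore replace job sets by multisets of types. Disjointness is replaced by the condition that the sum of the two multisets is contained in the multiset of the instance. The proof of Theorem 2 for $\mathcal S_1$ is unchanged, and there are at most $(n+1)^{2\kappa}$ pairs of multisets. ∎

## 4. Two machines without release dates

In this case, the exponential dependence on the due dates disappears. We apply the shifting argument of Theorem 1 directly to schedules with a common job order.

**Definition 3.** A schedule on two machines is *sequential* if, after renumbering the jobs, there are non-decreasing sequences $(u_i)$ and $(v_i)$ with $u_0=v_0=0$ such that

1. $u_i+v_i=p_1+\dots+p_i$ for all $i$,
2. job $i$ is processed during $[u_{i-1},u_i)$ on the first machine and during $[v_{i-1},v_i)$ on the second,
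3. these two intervals, one of which may be empty, are disjoint.

Unlike PFS-like schedules, these schedules do not require that, of two jobs running together, the earlier in the order use the first machine.

**Theorem 4.** *The problem $P2|pmtn|\sum f_j$ can be solved in time $O^*(3^n)$, whatever the number of due dates.*

**Proof.** The dominance of sequential schedules follows from Theorem 1 of Prot et al. (2013); we include a short verification. Number the jobs so that $C_1\le\dots\le C_n$ in an optimal schedule. Put $C_0=0$, $P_i=p_1+\dots+p_i$, and
$$u_i=\min(C_i,\,u_{i-1}+p_i),\qquad v_i=P_i-u_i.$$
Both sequences are non-decreasing, so it suffices to prove $v_i\le u_{i-1}$. If $u_i=u_{i-1}+p_i$, then $v_i=v_{i-1}\le u_{i-1}$ by induction. Otherwise $u_i=C_i$, and $u_{i-1}=C_h+P_{i-1}-P_h$ for some $0\le h<i$. Inequality (2) for $\{1,\dots,h\}\cup\{i\}$ gives $P_h+p_i\le C_h+C_i$, which is the desired inequality.

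Call a job *shared* if both its intervals are non-empty. Choose an optimal sequential schedule with as few shared jobs as possible. Subject to this, maximize the number of jobs completing at one of their due dates.

The two intervals of a shared job $i$ are separated by a positive gap. Indeed, if $v_i=u_{i-1}$ or $u_i=v_{i-1}$, exchange $u_h$ and $v_h$ for all $h\ge i$. The completion times are preserved, and the number of shared jobs decreases.

Divide the indices $0,\dots,n$ into *runs*, by cutting between $i-1$ and $i$ whenever job $i$ is shared. We claim that every run contains an index $h$ with $u_h\in\mathcal D$ or $v_h\in\mathcal D$. For the first run, take $h=0$.

Suppose that another run has no such index. On this run, replace $(u_i,v_i)$ by $(u_i+\varepsilon,v_i-\varepsilon)$. Consider the largest open interval around $0$ on which every shared job keeps two non-empty intervals and a positive gap, and no job of the run completes at one of its due dates. This interval is bounded, since the first job of the run is shared.

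On this interval, the schedule remains sequential. The completion times in the run move by $\pm\varepsilon$, and the others are fixed. As in Theorem 1, the cost is concave, hence constant, and the schedule at an endpoint is optimal. If an interval or a gap vanishes there, we obtain fewer shared jobs, using the exchange above for a gap. Otherwise one more job completes at a due date. This contradiction proves the claim.

Between consecutive indices of a run, a whole job is added to one machine. Hence, for $A=\{1,\dots,i\}$, one of $u_i,v_i$ belongs to
$$W(A)=\{d+p(B):d\in\mathcal D,\ B\subseteq A\}\ \cup\ \{d-p(B):d\in\mathcal D,\ B\subseteq J\setminus A\}.$$

Define a *state* as a triple $(A,u,v)$ with $A\subseteq J$, $u,v\ge0$, $u+v=p(A)$, and $u\in W(A)$ or $v\in W(A)$. There are at most $2K\sum_A(2^{|A|}+2^{n-|A|})=4K\,3^n$ states.

Put $V(\emptyset,0,0)=0$, and $V=+\infty$ outside the states. For any other state, let $V(A,u,v)$ be the minimum, over $j\in A$, of the following values:

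- $f_j(u)+V(A\setminus\{j\},u-p_j,v)$;
- $f_j(v)+V(A\setminus\{j\},u,v-p_j)$;
- $f_j(\max(u,v))+V(A\setminus\{j\},u',v')$, where $u'\le u$, $v'\le v$, and either $v\le u'$ or $u\le v'$.

Each transition appends job $j$ feasibly and charges at least its cost. The optimal schedule chosen above passes only through states, and its transitions charge exactly its cost. So the optimum is the minimum of $V(J,u,v)$.

In the third case, $u'+v'$ is fixed, so the conditions describe at most two intervals of values of $u'$. For each job set, we store the states in a tree sorted by $u$ that supports range minimum queries. Each state is then treated in polynomial time. ∎

## 5. Consequences for classical criteria

Table 1 collects the bounds obtained from Theorems 3 and 4. Each of them also covers the unweighted criterion.

| Problem | Restriction | Time |
|---|---|---|
| $P\vert pmtn,r_j\vert\sum w_jC_j$ | none | $O^*(9^n)$ |
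| $P\vert pmtn\vert\sum w_jT_j$ | none | $O^*(9^n)$ |
| $P\vert pmtn,r_j\vert\sum w_jT_j$ | none | $O^*(27^n)$ |
| $P\vert pmtn,r_j\vert\sum w_jT_j$ | fixed number of distinct release and due dates | $O^*(3^n)$ |
| $P\vert pmtn,r_j\vert\sum w_jT_j$ | $\kappa$ job types | $O^*(n^{O(\kappa)})$ |
| $P2\vert pmtn\vert\sum w_jT_j$ | none | $O^*(3^n)$ |

*Table 1. Running times for classical criteria.*

a) *Polynomial cases.* For the criteria of Table 1, we have $K\le2\kappa$. The problems are therefore polynomial for every fixed $\kappa$, with arbitrary numerical data and any number of machines. The polynomial cases of Prot et al. (2013) rely on agreeable data, which reveal an optimal order in advance. Here no relation between the types is required, although two types already allow exponentially many orders.

b) *Deadlines and concave costs.* A deadline that is compatible with the others can be enforced by adding to $f_j$ a jump larger than $\sum_i(f_i(H)-f_i(0))$, with $H$ as in Remark 1. This adds at most one due date. Total weighted completion time with release dates and deadlines is thus minimized in time $O^*(27^n)$. Breakpoints where the slope decreases are not due dates, so the bound $O^*(9^n)$ holds, with release dates, for all non-decreasing concave piecewise linear costs.

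c) *Unit-time open shops.* If all processing times and dates are integers, so are the times (4). The schedule of Theorem 2 then has only integer events, in agreement with the integrality results of Baptiste et al. (2007, 2012). Such schedules with $p_j=m$ correspond to schedules of the unit-time open shop on $m$ machines, with the same completion times (Brucker et al., 1993). Hence $O|p_{ij}=1,r_j|\sum w_jT_j$ with integer dates is solved in time $27^n$ times a polynomial in $m$ and the input size.

## 6. Conclusion

We have shown that preemptive scheduling on identical machines does not require a factorial search for total weighted completion time or total weighted tardiness, even with release dates. An optimal schedule can be decomposed into trees, and the load of every subtree is determined by its jobs and its anchored events. This gives single-exponential algorithms, and polynomial ones for a fixed number of job types. For general piecewise linear costs, our bounds depend on the number of due dates, except on two machines without release dates.

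We do not claim that the bases 9 and 27 are best possible, and our tables use exponential space. It would be interesting to reach the bound $O^*(3^n)$ known for $P||\sum w_jT_j$.

Another question concerns the classical criteria on uniform machines. There, moving an event changes the amount of work by a factor equal to a machine speed, so a label no longer determines its time. Can the enumeration of orders still be avoided?
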